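# Graphlet random walks when the graphlet size grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-graphlet walk moves among the connected induced $k$-node subgraphs of a connected $n$-node graph $G$. We determine, for every $k$ and up to a factor $2^{O(k)}$, how much slower it can be than the walk on $G$. Among graphs with minimum degree $\delta$, maximum degree at most $\Delta$ and conductance at least $\phi$, the worst ratio of the two relaxation times is $\Theta\big(\frac{\Delta}{\delta}\min\{k,\ln\delta,\ln\frac1\phi\}\big)^{k-1}$, provided $\delta$ and $1/\phi$ exceed an absolute constant. We also show that the mixing time is $n^{O(n/\delta)}$ for all $k$. For the worst graph and the worst $k$, this exponent has the right order when $\sqrt n\le\delta\le cn$, where $c>0$ is an absolute constant.

*Keywords:* Graph algorithms, Graphlets, Random walks, Mixing time, Percolation

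## 1. Introduction

The $k$-graphlets of a graph $G$ are its connected induced subgraphs on $k$ nodes. They can be sampled by a random walk that exchanges one node at a time [2], and the cost of doing so is governed by the mixing time of the resulting graph $\mathcal G_k$. Agostini, Bressan and Haddadan [1] related this walk to the walk on $G$. They proved the conductance bound $\Phi(\mathcal G_k)\ge\Phi(G)/(4k^3(4\Delta)^{k-1})$, and built slow examples from "fat" paths with layers of $\delta$ nodes. Here $\Delta$ and $\delta$ are the maximum and minimum degree. Matsuno and Gionis [3] gave bounds involving the diameter. The best general comparison is due to Bressan [4]: the relaxation times satisfy $\tau(\mathcal G_k)\le k^{O(k)}(\Delta/\delta)^{k-1}\tau(G)$, and the power of $\Delta/\delta$ is optimal.

These results are aimed at small $k$, where uneven degrees account for the whole slowdown. We ask what the minimum degree guarantees when $k$ grows. The fat paths of [1] let roughly $\delta^k$ graphlets through. Can a graph of minimum degree $\delta$ have a much narrower passage?

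It can, and we determine how narrow. Let

$$\Lambda=\min\{k,\ \ln(e\delta),\ \ln(e/\Phi(G))\}.$$

We prove that $\tau(\mathcal G_k)\le (C\Lambda\Delta/\delta)^{k-1}\tau(G)$ for every connected $G$ and all $2\le k<n$, and that the conductance drops by at most the same factor (Theorem 2). Only the constant $C$ can be improved, once $\delta$ and the permitted value of $1/\Phi(G)$ exceed an absolute constant (Theorem 1). In particular, on $d$-regular graphs with $d$ large the worst slowdown is $\Theta(\min\{k,\ln d\})^{k-1}$. So the factor $k^{O(k)}$ of [4] cannot be replaced by $2^{O(k)}$ in general, but it can on graphs whose conductance is bounded below.

We then show that $\mathcal G_k$ mixes in time $n^{O(n/\delta)}$ whatever $k$ is, with a matching lower bound for $\sqrt n\le\delta\le cn$ (Theorem 3). Thus a minimum degree condition guarantees polynomial mixing for all $k$ exactly when it is linear in $n$.

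The upper bounds use comparison by paths [5]. For Theorem 2 we route through random graphlets that are spread, in the sense of [6], and we obtain them from site percolation. Blanca, Cannon and Perkins [7] used site percolation for a different purpose, to sample weighted graphlets directly.

### 1.1. Preliminaries and notation

Throughout, $G=(V,E)$ is connected, $n=|V|$ and $2\le k<n$. All implied constants are absolute. A set of nodes is *connected* if it induces a connected subgraph, and an ordering is connected if all its prefixes are. We write $N[X]$ for $X$ together with its neighbors.

Let $\mathcal V_k$ be the family of connected $k$-sets, and $\mathcal V_k(A)$ the subfamily of those containing $A$. In [1], two graphlets are adjacent in $\mathcal G_k$ if they share $k-1$ nodes. In [4], the shared set must also be connected. All our proofs work for both definitions. In either case, degrees in $\mathcal G_k$ satisfy $d_g\le k^2\Delta$.

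For a connected graph $H$, let $t(H)$ and $\tau(H)$ be the $\frac14$-mixing time and the relaxation time (inverse spectral gap) of its lazy simple random walk. For a set $U$ of nodes, $\mathrm{vol}(U)$ is the sum of its degrees and $\mathrm{cut}(U)$ is the number of edges leaving it. The conductance $\Phi(H)$ is the minimum of $\mathrm{cut}(U)/\min\{\mathrm{vol}(U),\mathrm{vol}(\overline U)\}$.

**Definition 1.** For $s\in\{1,2\}$, let $\mathcal E_H(f)=\sum_{xy\in E(H)}|f(x)-f(y)|^s$. We denote by $R_s(H)$ the least number such that, for all real functions $f$,

$$\min_{z\in\mathbb R}\sum_x d_x|f(x)-z|^s\le R_s(H)\,\mathcal E_H(f).$$

It is standard [8,9] that $R_1=1/\Phi$, that $R_2=\tau/2$, and that

$$1\le 1/\Phi\le\tau\le 8/\Phi^2,\qquad \tau=O(t),\qquad t=O(\tau\log|V(H)|).\tag{1}$$

Hence Theorems 1 and 2 carry over to mixing times, with a loss of $O(\log n)$ and a change of constants.

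We use Chernoff bounds, with and without replacement, and Harris's inequality that increasing events are positively correlated. We also use that a binomial variable whose mean is at least an integer $j$ is at least $j$ with probability at least $1/2$ [10]. Finally, there are at most $4^k$ nondecreasing sequences in $\{1,\dots,k\}$ of any given length at most $k$.

## 2. A lower bound on the relaxation time of $\mathcal G_k$

**Theorem 1.** *There is a constant $c>0$ with the following property. For all integers $k\ge2$ and $\Delta\ge\delta\ge1/c$, and all $0<\phi\le c$, there are arbitrarily large graphs $G$ with minimum degree $\delta$, maximum degree at most $\Delta$ and $\Phi(G)\ge\phi$, such that*

$$\min\left\{\frac{\tau(\mathcal G_k)}{\tau(G)},\ \frac{\Phi(G)}{\Phi(\mathcal G_k)}\right\}\ge\left(c\,\frac\Delta\delta\,\min\Big\{k,\ln\delta,\ln\frac1\phi\Big\}\right)^{k-1}.$$

**Proof.** We surround a fat path with weakly linked cliques. The fat path will trap the walk, and the cliques will be the bottleneck. Set

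$$\lambda=\tfrac1{10}\min\{k,\ln\delta,\ln(1/\phi)\},\qquad b=\lfloor\delta e^{-2\lambda}/6\rfloor,\qquad a=\delta+1-3b.$$

For $c$ small we have $\lambda\ge1/5$, $b\ge\delta e^{-2\lambda}/12$, $\delta/2\le a\le\delta$, $b\le a/3$ and $3be^\lambda\le a/\lambda$.

*The base graph.* Take an arbitrarily large cubic graph $X$ whose Laplacian gap is at least an absolute constant [11]. Replace each node $x$ by a clique $Q_x$ on $a$ nodes, called a *cell*. Replace each edge by $b$ disjoint perfect matchings between the two cells. The resulting graph $B$ is $\delta$-regular.

We claim that each node $u$ of $B$ lies in at most

$$8^ke^\lambda(a/\lambda)^k\tag{2}$$

connected sets $h$ of size $k+1$. To encode $h$, list $u$ and then the other nodes of $h$ in its cell. Scan the list from the left. Whenever the scanned node has a neighbor in $h$ that lies in a new cell, append that neighbor, called an *entry*, and then the other nodes of $h$ in that cell.

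Suppose $h$ meets $j$ cells, in $s_1,\dots,s_j$ nodes. There are $2^k$ compositions $(s_1,\dots,s_j)$ of $k+1$. Given one, there are at most $4^k$ choices for the positions that produce the entries, and $3b$ choices for each entry. The remaining nodes of the $i$-th cell can be chosen in at most $a^{s_i-1}/(s_i-1)!\le e^\lambda(a/\lambda)^{s_i-1}$ ways. Now (2) follows from

$$e^\lambda(3be^\lambda)^{j-1}(a/\lambda)^{k+1-j}\le e^\lambda(a/\lambda)^k.$$

*The fat path.* We obtain $G$ from $B$ by creating layers $L_1,\dots,L_k$.

If $\Delta<6\delta$, let $r=1$, and let the layers be the cells along a $k$-node path of $X$. Fix an even $w\in[a/10,a/8]$, and add $w$ further disjoint perfect matchings between consecutive layers. Delete a $w$-regular circulant graph inside each end layer, and a $2w$-regular one inside each other layer. The graph stays $\delta$-regular.

If $\Delta\ge6\delta$, let $r=\lfloor\Delta/(3a)\rfloor\ge2$. Each layer consists of $r$ groups of $a$ new nodes. Join consecutive layers completely, and join each group completely to $r$ cells, using different cells for different groups. New nodes have degree $2ra$ or $3ra$, and old nodes have degree $\delta$ or $\delta+a$. All these lie in $[\delta,\Delta]$.

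In both cases $r\ge\Delta/(6\delta)$, each layer has $ra$ nodes, and for $i<k$ each node of $L_i$ has at least $ra/10$ neighbors in $L_{i+1}$. Let $A$ consist of the layers and of any cells joined to groups. Then $A$ contains $kr^2a$ nodes of $B$, and all changes to $B$ took place inside $A$.

*The walk on $G$.* Take $s=2$. Let $f_x$ and $\bar f$ be the means of $f$ on $Q_x$ and on $V(B)$. Each cell induces a clique minus a graph of maximum degree at most $a/4$, so its Laplacian gap is at least $a/2$. By convexity, the edges between adjacent cells $Q_x,Q_y$ contribute at least $ab(f_x-f_y)^2$ to $\mathcal E_G(f)$. Using the gap of $X$,

$$\sum_{u\in V(B)}(f(u)-\bar f)^2=\sum_x\sum_{u\in Q_x}(f(u)-f_x)^2+a\sum_x(f_x-\bar f)^2=O(\mathcal E_G(f)/b).$$

A new node $v$ has at least a third of its neighbors in $B$, so

$$d_v(f(v)-\bar f)^2\le6\sum_{u\in V(B):\,uv\in E}\big[(f(v)-f(u))^2+(f(u)-\bar f)^2\big].$$

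Old nodes have degree at most $2\delta$, so summing gives $\tau(G)=O(\delta/b)=O(e^{2\lambda})$. In particular $\Phi(G)=\Omega(\phi^{1/5})$, which is at least $\phi$ for $c$ small.

*The walk on $\mathcal G_k$.* Let $\mathcal U$ be the family of graphlets meeting $A$. It contains at least $(ra/10)^k$ graphlets spanned by a path with one node in each layer. Each has degree at least $ra/20$, since its node in $L_k$ can be replaced. So $\mathrm{vol}(\mathcal U)\ge(ra/20)^{k+1}$. When $X$ is large, the complement of $\mathcal U$ has greater volume than $\mathcal U$.

If an edge $gg'$ leaves $\mathcal U$, then $h=g\cup g'$ is connected and has exactly one node in $A$. That node has a neighbor outside $A$, so it is old. Hence $h$ is connected in $B$. Each $h$ accounts for at most $k$ such edges, so (2) gives $\mathrm{cut}(\mathcal U)\le k^2r^2a\,8^ke^\lambda(a/\lambda)^k$. As $\lambda\le k$,

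$$\frac1{\Phi(\mathcal G_k)\,\tau(G)}\ge2^{-O(k)}\,r^{k-1}\lambda^k.$$

By (1), both ratios in the theorem are at least the left-hand side. □

## 3. An upper bound on the relaxation time of $\mathcal G_k$

**Theorem 2.** *There is a constant $C$ such that, for every connected $G$ and all $2\le k<n$,*

$$\max\left\{\frac{\tau(\mathcal G_k)}{\tau(G)},\ \frac{\Phi(G)}{\Phi(\mathcal G_k)}\right\}\le\left(C\,\frac\Delta\delta\,\Lambda\right)^{k-1}.$$

A *$p$-random* set $S\subseteq V$ contains each node independently with probability $p$. The *cluster* of $v$ is its component in $G[S\cup\{v\}]$. Let $\theta(p)$ be the minimum over $v$ of the probability that this cluster has at least $k$ nodes. We first bound the slowdown in terms of $\theta(p)$, and then estimate $\theta(p)$.

*Paths between graphlets.* We need an ordered version of Lemma 1 of [1]. Let $x$ and $y$ be orderings of two $k$-sets, and put $P_{i,j}=\{x_1,\dots,x_i\}\cup\{y_1,\dots,y_j\}$. Start at $(i,j)=(k,0)$. While $j<k$, perform a round: decrease $i$ until $|P_{i,j}|=k-1$, then increase $j$ until $|P_{i,j}|=k$. This is possible because $|P_{0,j}|<k\le|P_{i,k}|$. Discard the rounds that leave the set unchanged. We call the resulting sequence of $k$-sets the *staircase* from $x$ to $y$.

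**Lemma 1.** *The staircase leads from the set of $x$ to the set of $y$ by at most $k$ single swaps. The union of two consecutive sets is some $P_{i,j}$ with $i,j\ge1$. If every $P_{i,j}$ with $i+j\ge k-1$ is connected, the staircase is a walk in $\mathcal G_k$. This is the case if $x,y$ are connected orderings and $x_1,y_1$ are equal or adjacent.*

**Proof.** Each round increases $j$, and the last set contains all of $y$. If a round from $(i,j)$ to $(i',j')$ changes the set, the two sets have intersection $P_{i',j}$, of size $k-1$, and union $P_{i,j'}$. Any $P_{i,j}$ of size at least $k-1$ has $i+j\ge k-1$. The claims follow. □

For such a walk from $g$ to $g'$, the quantity $|f(g)-f(g')|^s$ is at most $k$ times the contribution to $\mathcal E_{\mathcal G_k}(f)$ of the edges it uses.

In the next two lemmas, $1/\Delta\le p\le1$ and $M=\min\{(\Delta p)^{k-1},e^{2np}\}$.

**Lemma 2.** *If $2\le|A|\le k$, then $\Delta\,|\mathcal V_k(A)|\,p^{k+1-|A|}\le4^kM$.*

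**Proof.** Let $m=k-|A|\le k-2$. Encode $g\in\mathcal V_k(A)$ by a breadth-first search from $A$. The positions of the parents of the $m$ new nodes form a nondecreasing sequence, so $|\mathcal V_k(A)|\le4^k\Delta^m$. This gives the bound $4^k(\Delta p)^{k-1}$. Also $|\mathcal V_k(A)|\le\binom nm$, and $\Delta p\binom nmp^m\le np\,e^{np}\le e^{2np}$. □

**Lemma 3.** *For $s\in\{1,2\}$, we have $R_s(\mathcal G_k)\le2^{O(k)}M\,\theta(p)^{-2}R_s(G)$.*

**Proof.** Write $\theta=\theta(p)$. Independently for each $v$, take a $p$-random set conditioned on the cluster of $v$ having at least $k$ nodes. Let $\Gamma_v$ be the first $k$ nodes of the cluster in breadth-first order from $v$. Then

$$\Pr[U\subseteq\Gamma_v]\le p^{|U|}/\theta\qquad\text{whenever }v\notin U.\tag{3}$$

Given $f:\mathcal V_k\to\mathbb R$, let $F(v)=\mathbb Ef(\Gamma_v)$, and let $z$ minimize $\sum_vd_v|F(v)-z|^s$. Fix a connected ordering of each graphlet $g$, with first node $r_g$. We have

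$$\sum_gd_g|f(g)-z|^s\le2\sum_gd_g|f(g)-F(r_g)|^s+2\sum_gd_g|F(r_g)-z|^s.\tag{4}$$

For the first sum, use the staircase from $g$ to $\Gamma_{r_g}$. Fix an edge of $\mathcal G_k$, and let $h$ be the union of its ends. If the staircase uses this edge, then $h$ is the union of a nonempty prefix $A$ of $g$ and a nonempty prefix of $\Gamma_{r_g}$. Both prefixes contain $r_g$ and $|h|=k+1$, so $|A|\ge2$. Apply (3) to $h\setminus A$, and sum over $A\subseteq h$ and $g$. Lemma 2 gives

$$\Delta\sum_g\Pr[\text{the staircase from }g\text{ uses the edge}]\le2^{k+1}4^kM/\theta.$$

By Jensen's inequality and $d_g\le k^2\Delta$, the first sum in (4) is at most $2^{O(k)}M\theta^{-1}\mathcal E_{\mathcal G_k}(f)$.

For the second sum, note that a graphlet containing $v$ contains a neighbor of $v$. So Lemma 2 with $|A|=2$ gives $\sum_{g\ni v}d_g\le k^24^kMp^{1-k}d_v$. The second sum is therefore at most

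$$k^24^kMp^{1-k}R_s(G)\,\mathcal E_G(F).$$

To bound $\mathcal E_G(F)$, use the staircase from $\Gamma_u$ to $\Gamma_v$ for each $uv\in E$. It can use an edge with union $h$ only if $u,v\in h$ and the other $k-1$ nodes of $h$ lie in $\Gamma_u\cup\Gamma_v$. There are at most $k^2$ such pairs $uv$. For each, (3) and independence bound the probability by $(2p)^{k-1}\theta^{-2}$. Hence

$$\mathcal E_G(F)\le k^3(2p)^{k-1}\theta^{-2}\,\mathcal E_{\mathcal G_k}(f).$$

Substitute into (4) and use $R_s(G)\ge1/2$. □

*Large clusters at low density.* A density of $\Lambda/\delta$ may be far too low for a large cluster to be likely. We will find a large cluster at a higher density, and then thin it while protecting a small skeleton. The skeleton comes from a greedy procedure in the spirit of Kleitman and West [12].

**Lemma 4.** *Let $X$ be a connected set in a graph $H$, let $v\in X$, and suppose that all nodes of $X$ have degree at least $K>0$ in $H$.*

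*(a) Some connected $T\ni v$ has $|T|\le1+3|X|/K$ and $|N[T]|\ge|X|/2$.*

*(b) Some connected $T$ has $|T|\le6|V(H)|/K$ and $|N[T]|\ge|X|/2$, and is such that each node of $X$ has at least $K/2$ neighbors in $N[T]$.*

**Proof.** Start with $T=\{v\}$. Write $W=N[T]$, and call a node *fresh* if it has more than $K/2$ neighbors outside $W$. If $W$ has a fresh node, add it to $T$. Otherwise, suppose $X$ has a fresh node. As $v$ is not fresh, $X$ contains an edge $xu$ with $u$ fresh and $x$ not fresh. Then $x$ has a neighbor $y\in W$, and we add $y,x,u$ to $T$. If neither case applies, stop.

After $i$ steps, $T$ is connected, $|T|\le3i+1$ and $|W|\ge(i+1)K/2$. At the end, each node of $X$ has at least $K/2$ neighbors in $W$, and each node of $W$ has at most $K/2$ neighbors outside $W$. Counting edges gives $|X\setminus W|\le|W|$, so $|W|\ge|X|/2$. This proves (b). For (a), stop as soon as $|W|\ge|X|/2$, which takes at most $|X|/K$ steps. □

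The next lemma adapts the exploration argument of Benjamini and Schramm [13]. Its bound does not involve $\Delta$. Write $\Phi=\Phi(G)$.

**Lemma 5.** *Let $2/(\Phi\delta)\le q\le1$ and $\delta\le w\le n/2$. For a $q$-random set, the cluster $Y$ of any given node $v$ satisfies $|N[Y]|\ge w$ with probability at least $\delta/(2w)$.*

**Proof.** Start with $W=N[v]$, regard $v$ as tested, and put $\gamma_v=0$. While $|W|<w$ and $W$ has an untested node $x$, let $\gamma_x=\min\{w,|N[x]\setminus W|\}$ and test $x$. If $x$ is in the random set, add its neighbors to $W$. At all times $W\subseteq N[Y]$.

A successful test increases $\min\{|W|,2w\}$ by at least $\gamma_x$. So

$$Z=\min\{|W|,2w\}-q\sum_{x\text{ tested}}\gamma_x$$

is a submartingale. It starts at $\delta$ or more and never exceeds $2w$. It thus suffices to show that $Z\le0$ if the process ends with $|W|<w$.

In that case all of $W$ has been tested. Let $B=\{x\in W:\gamma_x=w\}$. Since $|W\setminus B|\le n/2$, both $W\setminus B$ and its complement have volume at least $\delta|W\setminus B|$. Therefore

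$$\Phi\delta\,|W\setminus B|\le\mathrm{cut}(W\setminus B)\le\sum_{x\in W\setminus B}\gamma_x+|B||W|\le\sum_{x\in W}\gamma_x.$$

Also $\Phi\delta|B|\le w|B|\le\sum_x\gamma_x$. Adding the two bounds gives $|W|\le q\sum_x\gamma_x$. □

**Lemma 6.** *For $p=\min\{1,\max\{\Lambda/\delta,\,18k/n\}\}$, we have $\theta(p)\ge2^{-O(k)}$.*

**Proof.** Fix $v$. The case $p=1$ is trivial. If $p\delta\ge k$, then $v$ has $k$ neighbors in the random set with probability at least $1/2$. So assume $p<1$ and $p\delta<k$. Then $1\le\Lambda\le p\delta<k$, and hence $e^\Lambda\ge\min\{\delta,1/\Phi\}$. Define

$$Q=\min\{1,\max\{p,48/(\Phi\delta)\}\},\qquad K=Q\delta/6,\qquad m=\lceil2kQ/p\rceil.$$

These satisfy

$$1\le Q/p\le48e^\Lambda,\qquad m\le3kQ/p,\qquad m/K\le18k/\Lambda.\tag{5}$$

Let $S$ be $Q$-random and let $H=G[S\cup\{v\}]$. We claim that, with probability at least $2^{-O(k)}$, the graph $H$ has a connected $m$-set $X\ni v$ whose nodes all have degree at least $K$ in $H$. If $Q=1$ this is certain, since $m\le3k/p\le n$.

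Otherwise let $q=Q/3\ge16/(\Phi\delta)$, so that $K=q\delta/2\ge8$. Couple $S$ to contain three independent $q$-random sets $S_1,S_2,S_3$. The number $w=m/q$ satisfies $\delta\le w\le9k/p\le n/2$. By Lemma 5, the cluster $Y$ of $v$ for $S_1$ has $|N[Y]|\ge w$ with probability at least $1/(18k)$. Given this, $S_2$ contains $m$ nodes of $N[Y]$ with probability at least $1/2$. We can then fix a connected $m$-set $X\ni v$ in $S_1\cup S_2\cup\{v\}$.

Each node of $X$ has at least $K$ neighbors in $S_3$ with probability at least $1-e^{-K/4}$. By Harris's inequality and (5), all of them do with probability at least

$$(1-e^{-K/4})^m\ge e^{-8m/K}\ge2^{-O(k)}.$$

This proves the claim.

Given $X$, Lemma 4(a) provides a connected set $T\ni v$ in $H$ with $|T|\le1+54k/\Lambda$ and $|N_H[T]|\ge m/2$. Keep each node of $S$ independently with probability $p/Q$, which yields a $p$-random set. All of $T\setminus\{v\}$ is kept with probability at least $(48e^\Lambda)^{-54k/\Lambda}\ge2^{-O(k)}$. Given this, every kept node of $N_H[T]$ lies in the cluster of $v$. The size of the cluster then dominates a binomial variable of mean at least $mp/(2Q)\ge k$, so it is at least $k$ with probability at least $1/2$. □

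**Proof of Theorem 2.** Apply Lemma 3 with the value of $p$ from Lemma 6. If $p=\Lambda/\delta$, then $M\le(\Lambda\Delta/\delta)^{k-1}$. Otherwise, as $\Lambda\le\delta$, we have $np\le18k$ and $M\le e^{36k}$. The choices $s=2$ and $s=1$ give the two bounds. □

## 4. Bounds on the mixing time of $\mathcal G_k$ that are uniform in $k$

**Theorem 3.** *There are constants $C,c>0$ such that the following hold.*

*(a) For every connected $G$ and all $2\le k<n$, we have $t(\mathcal G_k)\le n^{Cn/\delta}$.*

*(b) If $\sqrt n\le\delta\le cn$, some connected $n$-node graph of minimum degree $\delta$ has $t(\mathcal G_k)\ge n^{cn/\delta}$ for some $k=\Theta(\frac n\delta\ln n)$.*

Let $\ell=n/\delta$, and let $C_1$ be a large constant. Section 3 will handle $k\le C_1\ell\ln n$, so assume for the next two lemmas that $k>C_1\ell\ln n$.

Apply Lemma 4(b) with $H=G$, $X=V$ and $K=\delta$. It gives a connected set $D$ with $|D|\le6\ell$, such that $W=N[D]$ has at least $n/2$ nodes and contains at least $\delta/2$ neighbors of every node. Call a $k$-set $Y$ *rich* if $D\subseteq Y$, $|Y\cap W|\ge k/4$, and every node of $G$ has at least $k/(4\ell)$ neighbors in $Y\cap W$. Rich sets are connected.

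**Lemma 7.** *At least a fraction $n^{-O(\ell)}$ of all $k$-sets are rich.*

**Proof.** At least a fraction $n^{-|D|}$ of the $k$-sets contain $D$. A uniform $k$-set containing $D$ can be coupled to contain a uniform subset of $V$ of size $k-|D|\ge0.9k$. By Chernoff bounds, each of the other $n+1$ conditions fails with probability $e^{-\Omega(k/\ell)}$. For $C_1$ large, all hold with probability at least $1/2$. □

**Lemma 8.** *Let $g\in\mathcal V_k$, let $Y$ be rich, and let $x,y$ be independent uniform orderings of $g,Y$. With probability at least $n^{-O(\ell)}$, the staircase from $x$ to $y$ is a walk in $\mathcal G_k$.*

**Proof.** A sample of $\lceil12\ell\rceil$ independent uniform nodes of $Y\cap W$ misses the neighborhood of a given node with probability at most $e^{-3}<1/8$. So there is a set $Z\subseteq Y\cap W$ of at most that size such that at most $k/8$ nodes of $g$ have no neighbor in $Z$.

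Root a spanning tree of $g$ at a node that has a neighbor in $Z$. Let $U$ be the set of parents of those nodes of $g$ that have none, so $|U|\le k/8$. The set $D\cup Z$ is connected and has size $d\le19\ell$. Let $m=d+\lceil8\ell\ln n\rceil$. For $C_1$ large, $m+1\le k/10$. Consider two events.

1. The nodes $y_1,\dots,y_d$ form a prescribed connected ordering of $D\cup Z$ that starts at a neighbor of the root. The nodes $y_{d+1},\dots,y_m$ lie in $W$. Every node of $G$ has a neighbor among $y_1,\dots,y_m$.
2. The nodes $x_k,x_{k-1},\dots,x_{k-d}$ form a prescribed sequence of successive deletions of non-root leaves from the tree. The nodes $x_{k-d-1},\dots,x_{k-m}$ lie outside $U$.

The second event has probability at least $k^{-d-1}2^{-m}$. The first two requirements of the first event hold with probability at least $k^{-d}8^{-m}$. Given them, $\{y_{d+1},\dots,y_m\}$ is a uniform subset of $(Y\cap W)\setminus(D\cup Z)$ of its size. A node with no neighbor in $D\cup Z$ has no neighbor in this subset with probability at most $e^{-(m-d)/(4\ell)}\le n^{-2}$. So both events hold with probability at least $n^{-O(\ell)}$.

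Assume they hold, and let $i+j\ge k-1$. By Lemma 1 it suffices to show that $P_{i,j}$ is connected. The first event makes $y$ a connected ordering.

If $j\le d$, then $\{x_1,\dots,x_i\}$ is a subtree containing the root, and the root is adjacent to $y_1$. If $j\ge m$, every node has a neighbor in $\{y_1,\dots,y_j\}$. In both cases $P_{i,j}$ is connected.

If $d<j<m$, then $i\ge k-m$. Consider a node of $\{x_1,\dots,x_i\}$ with no neighbor in $Z$. Its parent was not among the deleted leaves, and belongs to $U$, so it is also in $\{x_1,\dots,x_i\}$. Following parents, we reach a node with a neighbor in $Z\subseteq\{y_1,\dots,y_j\}$. □

**Proof of Theorem 3(a).** By (1), it suffices to show that $R_2(\mathcal G_k)\le n^{O(\ell)}$. If $k\le C_1\ell\ln n$, the value of $p$ in Lemma 6 has $np=O(\ell\ln n)$. Lemma 3 then gives the claim, since $M\le e^{2np}$ and $R_2(G)\le n^{O(1)}$.

For larger $k$, route each $g\in\mathcal V_k$ to a uniform rich set. Use the staircase of Lemma 8, conditioned (for each target) on being a walk in $\mathcal G_k$. Sum the laws of the resulting pairs $(x,y)$ over all $g$. By Lemmas 7 and 8, this sum is pointwise at most $n^{O(\ell)}\binom nk$ times the law of two independent uniform sequences of $k$ distinct nodes of $V$.

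The staircase between two such sequences makes at most $k$ swaps, and its law is invariant under permutations of $V$. So it uses each of the $\binom nkk(n-k)/2$ possible swaps with probability at most $2/\binom nk$. Hence the expected number of our routes through any edge of $\mathcal G_k$ is at most $n^{O(\ell)}$. If $z$ is the mean of $f$ over rich sets, Jensen's inequality gives

$$\sum_gd_g(f(g)-z)^2\le k^3\Delta\,n^{O(\ell)}\,\mathcal E_{\mathcal G_k}(f).\qquad\square$$

**Proof of Theorem 3(b).** Let $N=\lfloor n/3\rfloor$, $r=\lfloor N/(\delta+1)\rfloor$ and $k=\lfloor\frac r{10}\ln n\rfloor$. For $c$ small, both $n$ and $r=\Theta(n/\delta)$ are large, and $k/n\le n^{-1/3}$.

Arrange in a row a clique $A$, then $r$ small cliques on $\delta+1$ nodes, then a clique $A'$. Choose $|A|,|A'|\ge N$ so that there are $n$ nodes in all. Join consecutive cliques by single edges, called bridges, no two of which share a node. Let $\mathcal U$ be the family of graphlets meeting $A$. Both $\mathcal U$ and its complement have volume at least $\binom Nk$.

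If an edge leaves $\mathcal U$, its end $g'\notin\mathcal U$ contains the far end of the first bridge. Each such $g'$ lies on at most $k$ of these edges. The first $\lfloor r/2\rfloor$ small cliques have at most $N/2$ nodes, so at most $2^{-k}\binom Nk$ sets $g'$ lie inside them. Every other $g'$ contains both ends of the next $\lfloor r/2\rfloor$ bridges, and thus at least $r$ prescribed nodes. The number of these sets is at most

$$\Big(\frac kn\Big)^r\binom nk\le n^{-r/3}\,9^k\binom Nk.$$

Therefore $\Phi(\mathcal G_k)\le k(2^{-k}+9^kn^{-r/3})\le3k\,n^{-r/15}$, and (1) completes the proof. □
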